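# A SHORT PROOF OF SCREENING CONSISTENCY AND CORRECT STOPPING FOR FORWARD SELECTION IN GENERALIZED VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Honda and Lin (2020) proved three theorems on forward selection in ultra-high dimensional generalized varying coefficient models. The likelihood rises substantially while a relevant covariate is missing, all relevant covariates are found, and the stopping rule then ends the search. We derive all three theorems from one concentration inequality and one quadratic bound. The longest part of the original argument, the proof that the procedures stop, reduces to a single display. It needs no asymptotic expansion of the maximized likelihood, no block matrix inversion, and no third derivative. Several assumptions are dropped and none is added.

*Key words and phrases:* B-spline basis, concavity, forward procedure, likelihood increment, screening consistency, stopping rule.

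## 1. Introduction

Let $(Y_i,\boldsymbol X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,\boldsymbol X,Z)$, where $\boldsymbol X=(X_1,\dots,X_p)^T$, $X_1\equiv1$, and $Z\in[0,1]$. In the generalized varying coefficient model, $Y$ given $(\boldsymbol X,Z)$ has density

$$\exp\{y\theta^*-b(\theta^*)+c(y)\},\qquad \theta^*=\sum_{j=1}^pX_jg_j^*(Z),\tag{1.1}$$

with respect to a $\sigma$-finite measure. The functions $b$ and $c$ are known. The aim of screening is to find a small set containing $\mathcal M=\{j:g_j^*\ne0\}$ when $p$ is far larger than $n$.

Forward screening was analyzed by Wang (2009) for linear models, by Cheng, Honda and Zhang (2016) for varying coefficient models, and by Zheng, Hong and Li (2020) for generalized linear models. For (1.1), Honda and Lin (2020), hereafter HL, introduced two forward procedures with a stopping threshold proportional to the current model size. Size-dependent stopping rules also appear in Honda and Lin (2021) for quantile regression and in Jiang, Ma and Wang (2024) for decorrelated least squares.

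We know of no proof of HL's Theorems 1-3 other than their own. It rests on four lemmas and on a separate three-step argument for the stopping rule, adapted from Honda, Ing and Wu (2019). That argument expands each maximized likelihood as a quadratic form, subtracts two such forms by block inversion, and controls the cross terms by a conditional Bernstein inequality.

Two observations shorten the proof. First, the contribution of the last covariate need not be isolated. The threshold exceeds the *entire* amount by which a model containing $\mathcal M$ overfits, and this amount is bounded by the same parabola that locates the estimator. The three-step argument therefore disappears. Second, a likelihood increment is exactly a score, with the mean function replaced by a secant slope of $b$. One inequality for scores thus also replaces the uniform approximations of likelihood values in HL's Lemmas 3 and 4.

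The remaining ingredients are known. From HL we keep the outline for Theorems 1 and 3, the coordinatewise use of Bernstein's inequality, and the remark that correct models need no union bound over subsets. Localization by concavity is classical; see Hjort and Pollard (1993). Bounding a one-step gain below by a squared gradient is standard for greedy methods, as in Elenberg et al. (2018). Comparing an overfitted model with the true parameter is a usual step in the theory of the extended BIC (Chen and Chen (2012), Luo and Chen (2011), Barber and Drton (2015)). That theory needs a bound proportional to $|S\setminus\mathcal M|$ and uses continuity of the Hessian. Here a bound proportional to $|S|$ is enough.

Section 2 states the procedures and the theorems. Section 3 contains the technical assumptions and all proofs, and Section 4 concludes.

Throughout, $C$ is a positive constant that depends only on the constants in the assumptions and may differ between occurrences. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms. Null sets are ignored and $n$ is taken sufficiently large.

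## 2. Forward selection procedure

### 2.1 Notation

Let $B=(B_1,\dots,B_L)^T$ be the equispaced B-spline basis of a fixed order on $[0,1]$, with $L$ of exact order $n^{1/5}$. The $B_k$ are nonnegative, sum to one, and have supports of length at most $C/L$ (Schumaker (2007)). Put

$$p_n=\max(p,n),\qquad \varepsilon_n=(L\log p_n/n)^{1/2},$$

so that $L^{-2}\le C\varepsilon_n$.

The letters $S$ and $T$ denote nonempty subsets of $\{1,\dots,p\}$ with at most $K_n$ elements, where $K_n$ is given in Assumption UB below. Set

$$\boldsymbol X_S=(X_j)_{j\in S},\qquad \boldsymbol W_S=\boldsymbol X_S\otimes B(Z),\qquad V_S=\{\boldsymbol W_S^T\boldsymbol\beta:\boldsymbol\beta\in R^{|S|L}\}.$$

For a function $f$ of one observation, $P_nf$ is its sample mean, $Pf$ is its population mean, and $\|f\|_n^2=P_nf^2$. Let $\mu=b'$ and $\ell(y,t)=yt-b(t)$. For a function $\theta$ of $(\boldsymbol X,Z)$, define

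$$\ell_n(\theta)=P_n\ell(Y,\theta),\qquad Q(\theta)=P\ell(Y,\theta).$$

Both are concave, since $b$ is a cumulant function. The fitted predictor $\widehat\theta_S$ maximizes $\ell_n$ over $V_S$.

As in HL, the following population quantities are assumed to be well defined:

$$\theta_S=\boldsymbol X_S^T\boldsymbol g_S^*(Z),\qquad \boldsymbol g_S^*(z)=\arg\max_{\boldsymbol g}\mathrm E\{\ell(Y,\boldsymbol X_S^T\boldsymbol g)\mid Z=z\},$$

and, for $j\notin S$,

$$u_{jS}=X_jh_{jS}^*(Z),\qquad h_{jS}^*(z)=\arg\max_t\mathrm E\{\ell(Y,\theta_S+tX_j)\mid Z=z\}.$$

The conditional mean of $\ell(Y,t)$ given $(\boldsymbol X,Z)$ is $\mu(\theta^*)t-b(t)$, whose only maximizer is $\theta^*$. Hence

$$Q(\theta)\le Q(\theta^*)\ \text{ for all }\theta,\qquad \theta_S=\theta^*\ \text{ if }\mathcal M\subset S.\tag{2.1}$$

### 2.2 Forward selection procedures

The gains from adding $j\notin S$, with and without refitting, are

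$$G(S,j)=\ell_n(\widehat\theta_{S\cup\{j\}})-\ell_n(\widehat\theta_S),\qquad H(S,j)=\sup_{v\in V_{\{j\}}}\ell_n(\widehat\theta_S+v)-\ell_n(\widehat\theta_S).$$

Both procedures generate a path $S_0=\{1\}$, $S_{k+1}=S_k\cup\{j_{k+1}\}$. The ML-type procedure chooses $j_{k+1}$ to maximize $G(S_k,j)$, and the sequentially conditional procedure chooses it to maximize $H(S_k,j)$. Since $G\ge H$, both satisfy

$$G(S_k,j_{k+1})\ge\max_{j\notin S_k}H(S_k,j).\tag{2.2}$$

Fix any sequence $\xi_n\to\infty$. The stopping rule returns the first $S_k$ on the path for which

$$G(S_k,j_{k+1})\le\xi_n|S_k|\varepsilon_n^2.\tag{2.3}$$

### 2.3 Critical assumptions and main theorems

Write $a_{jS}(z)=\mathrm E[\{Y-\mu(\theta_S)\}X_j\mid Z=z]$.

**Assumption LB:** For each $S$ with $\mathcal M\not\subset S$, some $j\in\mathcal M\setminus S$ satisfies $\mathrm E\{a_{jS}^2(Z)\}>\rho_{LB}^2$.

**Assumption UB:** $|\mathcal M|\le K_n$ and $K_n^{3/2}L(\log p_n/n)^{1/2}\to0$.

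The quantities $\rho_{LB}$, $|\mathcal M|$ and $K_n$ may all vary with $n$. The three theorems assume LB, UB, and the assumptions of Subsection 3.1. With the constants defined there, we take

$$C_{LB}=1/(4\sigma_{max}C_{X1}^2).$$

The signal condition at $S$ is

$$C_{LB}\rho_{LB}^2\ge A|S|\varepsilon_n,\tag{2.4}$$

where $A$ is a sufficiently large constant.

**Theorem 1.** *With probability tending to one,*

$$\max_{j\notin S}G(S,j)\ge\max_{j\notin S}H(S,j)\ge C_{LB}\rho_{LB}^2$$

*simultaneously for all $S$ that satisfy $|S|<K_n$, $\mathcal M\not\subset S$, and (2.4).*

**Theorem 2.** *With probability tending to one, the following hold for both procedures and all $k$ with $|S_k|<K_n$.*

*(i) If $\mathcal M\not\subset S_k$, (2.4) holds at $S_k$, and $C_{LB}\rho_{LB}^2>\xi_n|S_k|\varepsilon_n^2$, then (2.3) fails, so the procedure continues.*

*(ii) If $\mathcal M\subset S_k$, then (2.3) holds, so the procedure stops.*

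**Theorem 3.** *Let $\Delta=Q(\theta^*)-Q(\theta_{S_0})$. Suppose that (2.4) holds whenever $|S|<K_n$ and that $\Delta/(C_{LB}\rho_{LB}^2)<K_n-2$. Then, with probability tending to one, the path of either procedure has $\mathcal M\subset S_k$ for some $k\le K_n-2$.*

These statements contain Theorems 1-3 of HL. Their signal condition compares $C_{LB}\rho_{LB}^2$ with the error bounds of their Lemmas 3 and 4. Those bounds have exact order $|S|\varepsilon_n$ and sufficiently large constants, so the condition is (2.4). The value of $C_{LB}$ enters our proofs only through (3.6) below, which is the inequality (4.6) that their constant is chosen to satisfy. The proofs therefore apply to their constant as well.

## 3. Assumptions and proofs

### 3.1 Technical assumptions

All constants below are positive and independent of $n$, $S$, $j$ and $z$.

**Assumption X:** $|X_j|\le C_{X1}$.

**Assumption CF:** $\|\boldsymbol g_S^*(z)\|_1\le C_g$ and $|h_{jS}^*(z)|\le C_h$. Moreover, there are nonrandom $\boldsymbol\beta_S^*$ and $\eta_{jS}^*$ with

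$$\|\boldsymbol g_S^*(z)-\{I_{|S|}\otimes B(z)^T\}\boldsymbol\beta_S^*\|_1\le C_{A1}L^{-2},\qquad |h_{jS}^*(z)-B(z)^T\eta_{jS}^*|\le C_{A2}L^{-2}.$$

These assumptions bound $\theta^*$, $\theta_S$ and $\theta_S+u_{jS}$ uniformly. Following HL, we fix a bounded interval $\Theta=[\theta_L,\theta_U]$ large enough to contain their values with a fixed positive margin.

**Assumption B:** On $\Theta$, $b$ is twice differentiable, $|\mu|\le\mu_{max}$, and $\sigma_{min}\le b''\le\sigma_{max}$.

**Assumption W:** With probability tending to one, the smallest eigenvalue of $P_n(\boldsymbol W_S\boldsymbol W_S^T)$ is at least $\lambda_L/L$ for all $S$.

**Assumption Z:** $Z$ has a density bounded above by $C_{Z2}$.

**Assumption E:** The error $e=Y-\mu(\theta^*)$ satisfies $\mathrm E(|e|^q\mid\boldsymbol X,Z)\le q!M_e^q$ for all integers $q\ge2$.

This is HL's list with four items removed: their X(2), their third-derivative condition B(2), the upper eigenvalue bound in W, and the lower density bound in Z.

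By X and CF, there are nonrandom $\bar\theta_S\in V_S$ and $\bar u_{jS}\in V_{\{j\}}$ such that

$$|\bar\theta_S-\theta_S|\le CL^{-2},\qquad |\bar u_{jS}-u_{jS}|\le CL^{-2}.\tag{3.1}$$

In view of (2.1), we take the same approximant $\bar\theta_S=\bar\theta_{\mathcal M}$ for all $S\supset\mathcal M$. It is zero if $\mathcal M$ is empty.

### 3.2 Technical lemmas

We write likelihood increments as scores:

$$\ell(y,\theta+v)-\ell(y,\theta)=(y-\mu[\theta,v])\,v,\qquad \mu[\theta,v]=\int_0^1\mu(\theta+tv)\,dt.\tag{3.2}$$

As long as $\theta$ and $\theta+v$ lie in $\Theta$, Assumption B shows that $\mu[\theta,v]$ is bounded by $\mu_{max}$, is $\sigma_{max}$-Lipschitz in $\theta$, and satisfies

$$\mu[\theta,v]\,v\ge\mu(\theta)v+\sigma_{min}v^2/2.\tag{3.3}$$

In this range (3.2) also gives $|Q(\theta+v)-Q(\theta)|\le2\mu_{max}\sup|v|$. Thus the approximations (3.1) change $Q$ by at most $CL^{-2}$.

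Put

$$d_S=\begin{cases}1&\text{if }\mathcal M\subset S,\\ |S|&\text{otherwise,}\end{cases}\qquad\quad \delta_S=(d_S|S|)^{1/2}\varepsilon_n.$$

Then $L^{-2}\le C\delta_S$ and $\delta_S\le|S|\varepsilon_n$. By UB, $(|S|L)^{1/2}\delta_S\to0$ uniformly in $S$.

The first lemma is the only probabilistic step.

**Lemma 1.** *For each $S$, let $m_S$ be a nonrandom function of $(\boldsymbol X,Z)$ with $|m_S|\le\mu_{max}$. Suppose that $m_S$ is the same for all $S\supset\mathcal M$. Then, with probability tending to one,*

$$|(P_n-P)\{(Y-m_S)v\}|\le C\delta_S\|v\|_n$$

*for all $S$, all $T$ with $|T|\le|S|$, and all $v\in V_T$.*

**Proof.** We use Bernstein's inequality (van der Vaart and Wellner (1996), Lemma 2.2.11). If i.i.d. centered variables $\zeta_i$ satisfy $\mathrm E|\zeta_i|^q\le q!M^{q-2}w/2$ for all $q\ge2$, then

$$\Pr\Big(\Big|n^{-1}\sum_{i=1}^n\zeta_i\Big|>t\Big)\le2\exp\Big(-\frac{nt^2}{2w+2Mt}\Big).$$

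Let $f=(Y-m_S)X_jB_k(Z)$. We have $|Y-m_S|\le|e|+2\mu_{max}$ and $PB_k^q\le PB_k\le C/L$. By X and E, the inequality therefore applies to $f-Pf$ with $M=C$ and $w=C/L$.

Take $t_S=Dd_S^{1/2}\varepsilon_n/L$, which is $o(1/L)$ uniformly in $S$. For a large constant $D$,

$$\Pr\{|(P_n-P)f|>t_S\}\le2p_n^{-4d_S}.$$

There are at most $2p_n^d$ distinct functions $m_S$ with $d_S=d$, and at most $p_n^2$ pairs $(j,k)$. So $|(P_n-P)f|\le t_S$ for all $S$, $j$ and $k$, outside an event of probability at most $4\sum_{d\ge1}p_n^{2-3d}\to0$.

For $v=\boldsymbol W_T^T\boldsymbol\beta$, Assumption W gives $\|\boldsymbol\beta\|\le CL^{1/2}\|v\|_n$. By the Cauchy–Schwarz inequality,

$$|(P_n-P)\{(Y-m_S)v\}|\le(|T|L)^{1/2}t_S\|\boldsymbol\beta\|\le C\delta_S\|v\|_n.\qquad\square$$

The second lemma bounds both the location and the height of the maximum.

**Lemma 2.** *With probability tending to one, every $\widehat\theta_S$ exists, is unique, and satisfies*

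$$\|\widehat\theta_S-\theta_S\|_n\le C\delta_S,\qquad \ell_n(\widehat\theta_S)-\ell_n(\bar\theta_S)\le C\delta_S^2.\tag{3.4}$$

*On the same event, $\widehat\theta_S-\theta_S\to0$ uniformly over $S$ and the sample points.*

**Proof.** The first-order condition for $\theta_S$ gives $P[\{Y-\mu(\theta_S)\}v]=0$ for $v\in V_S$. By Lemma 1 with $m_S=\mu(\theta_S)$, and by (3.1), there is a constant $C_0$ such that

$$P_n[\{Y-\mu(\bar\theta_S)\}v]\le C_0\delta_S\|v\|_n\qquad(v\in V_S).$$

Consider the ball $\|v\|_n\le3C_0\delta_S/\sigma_{min}$ in $V_S$, which is compact by W. For $v=\boldsymbol W_S^T\boldsymbol\beta$ in this ball,

$$|v|\le\|\boldsymbol W_S\|\,\|\boldsymbol\beta\|\le C(|S|L)^{1/2}\delta_S\to0.$$

Hence $\bar\theta_S+v$ takes values in $\Theta$, and (3.2) and (3.3) give

$$\ell_n(\bar\theta_S+v)-\ell_n(\bar\theta_S)\le C_0\delta_S\|v\|_n-\frac{\sigma_{min}}2\|v\|_n^2.\tag{3.5}$$

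The left side vanishes at $v=0$ and is negative on the boundary of the ball. By concavity it is negative outside the ball too. Its maximum is therefore attained inside the ball, where it is strictly concave. By (3.5), this maximum is at most $C_0^2\delta_S^2/(2\sigma_{min})$. The claims about $\widehat\theta_S-\theta_S$ now follow from (3.1). $\square$

### 3.3 Proofs of Theorems 1-3

We work on the event of Lemma 2, intersected with the events of Lemma 1 for the two families named below. This intersection has probability tending to one.

**Proof of Theorem 1.** For each $S\not\supset\mathcal M$, fix a nonrandom index $j$ as in LB. Put $\kappa=\sigma_{max}C_{X1}^2$. For fixed $z$, let $a=a_{jS}(z)$ and $\phi(t)=\mathrm E\{\ell(Y,\theta_S+tX_j)\mid Z=z\}$. Between $0$ and the maximizer $h_{jS}^*(z)$, the slope

$$\phi'(t)=\mathrm E[\{Y-\mu(\theta_S+tX_j)\}X_j\mid Z=z]$$

is $\kappa$-Lipschitz and moves monotonically from $a$ to $0$. Thus

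$$\phi(h_{jS}^*(z))-\phi(0)\ge\int_0^{|a|/\kappa}(|a|-\kappa t)\,dt=\frac{a^2}{2\kappa}.$$

Averaging over $Z$ gives

$$Q(\theta_S+u_{jS})-Q(\theta_S)\ge2C_{LB}\rho_{LB}^2.\tag{3.6}$$

Now let $v=\bar u_{jS}$. Apply Lemma 1 with $T=\{j\}$ and $m_S=\mu[\theta_S,v]$, taking $m_S=0$ for $S\supset\mathcal M$. By Lemma 2 and (3.1), both $\widehat\theta_S$ and $\widehat\theta_S+v$ lie in $\Theta$ at the sample points. Therefore

$$\begin{aligned}
\ell_n(\widehat\theta_S+v)-\ell_n(\widehat\theta_S)
&=P_n\{(Y-\mu[\widehat\theta_S,v])v\}\\
&\ge P_n\{(Y-m_S)v\}-\sigma_{max}\|\widehat\theta_S-\theta_S\|_n\|v\|_n\\
&\ge Q(\theta_S+v)-Q(\theta_S)-C\delta_S\|v\|_n.
\end{aligned}\tag{3.7}$$

Since $|v|\le C$, it follows from (3.1), (3.6) and (3.7) that $H(S,j)\ge2C_{LB}\rho_{LB}^2-C|S|\varepsilon_n$. Condition (2.4) finishes the proof. $\square$

**Proof of Theorem 3.** Apply Lemma 1 with $m_S=\mu[\bar\theta_{S_0},\bar\theta_S-\bar\theta_{S_0}]$. For $S\supset S_0$, the function $v=\bar\theta_S-\bar\theta_{S_0}$ belongs to $V_S$ and satisfies $|v|\le C$. Using (3.4), then (3.2) with Lemma 1, and then (2.1) and (3.1), we get

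$$\begin{aligned}
\ell_n(\widehat\theta_S)-\ell_n(\widehat\theta_{S_0})
&\le\ell_n(\bar\theta_S)-\ell_n(\bar\theta_{S_0})+C\delta_S^2\\
&\le Q(\bar\theta_S)-Q(\bar\theta_{S_0})+C\delta_S\\
&\le\Delta+CK_n\varepsilon_n.
\end{aligned}$$

By (2.4) with $|S|=K_n-1$, we have $CK_n\varepsilon_n\le C_{LB}\rho_{LB}^2$.

Suppose that no $S_k$ with $k\le K_n-2$ contains $\mathcal M$. By Theorem 1 and (2.2), each of the first $K_n-1$ steps gains at least $C_{LB}\rho_{LB}^2$. Taking $S=S_{K_n-1}$, which has $K_n$ elements, gives

$$(K_n-1)C_{LB}\rho_{LB}^2\le\Delta+C_{LB}\rho_{LB}^2.$$

This contradicts the hypothesis on $\Delta$. $\square$

**Proof of Theorem 2.** Part (i) follows from Theorem 1 and (2.2).

For (ii), let $\mathcal M\subset S$, $|S|<K_n$ and $j\notin S$. Then $\bar\theta_{S\cup\{j\}}=\bar\theta_{\mathcal M}$ already belongs to $V_S$, so $\ell_n(\widehat\theta_S)\ge\ell_n(\bar\theta_{S\cup\{j\}})$. Since $d_{S\cup\{j\}}=1$, (3.4) yields

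$$G(S,j)\le\ell_n(\widehat\theta_{S\cup\{j\}})-\ell_n(\bar\theta_{S\cup\{j\}})\le C(|S|+1)\varepsilon_n^2\le\xi_n|S|\varepsilon_n^2$$

as soon as $\xi_n\ge2C$. $\square$

**Remark 1.** Keeping the factor $\|v\|_n$ in (3.7) gives more than HL state. Because $\phi'(h_{jS}^*(z))=0$, replacing $u_{jS}$ by $v$ in (3.6) costs only $CL^{-4}\le C\delta_S^2$. The function $\psi(t)=\ell_n(\widehat\theta_S+tv)-\ell_n(\widehat\theta_S)$ has $\psi(0)=0$ and $\psi''\le-\sigma_{min}\|v\|_n^2$ on $[0,1]$. Completing the square in $\|v\|_n$, we obtain

$$H(S,j)\ge\psi(3/4)\ge\tfrac34\psi(1)+\tfrac3{32}\sigma_{min}\|v\|_n^2\ge\tfrac32C_{LB}\rho_{LB}^2-C\delta_S^2.$$

So Theorems 1 and 2 remain true when $|S|\varepsilon_n$ in (2.4) is replaced by its square.

## 4. Conclusions

The three theorems of Honda and Lin (2020) follow from the score inequality of Lemma 1 and the quadratic bound (3.5). The proof covers both procedures and every sequence $\xi_n\to\infty$, under the original growth conditions on $p$, $|\mathcal M|$ and $K_n$. It also explains the factor $|S|$ in the stopping rule. With that factor the threshold dominates the total overfit of any correct model, and hence the gain from any one additional covariate.
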